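\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assmpt}{Assumption}
\newtheorem{fact}{Fact}
\newenvironment{sproof}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\spn}{span}

\title{Gradient Descent on Logistic Regression with Large Step Sizes\\ Is Chaotic on Almost Every Non-Separable Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, gradient descent (GD) minimizes the logistic loss with any constant step size. On non-separable data, experiments show period doubling and chaos, but chaos has only been proved for special datasets. We prove that it occurs on almost every non-separable dataset, in every dimension. GD has topological entropy at least $\log\frac{1+\sqrt5}{2}$ for all step sizes above an explicit threshold, which contains no factor of the dimension or the sample size. For continuous feature distributions the characterization is exact: large step sizes produce chaos if and only if the minimizer is nonzero. For almost every non-separable finite dataset, we also show that all cycles of bounded period become repelling as the step size grows, so almost no trajectory converges to one. From this we deduce an infinite period-doubling cascade, in the sense of a connected family of cycles containing every period $2^k$. In odd dimensions, this family starts at the minimizer.
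\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression is a standard model in which to study how large step sizes affect training. For examples $x_i\in\R^d$ with labels $y_i\in\{-1,1\}$, its objective is
\begin{equation}
\label{eq:loss}
\loss(w)=\frac1n\sum_{i=1}^n\log\bigl(1+\exp(-y_ix_i\tr w)\bigr),
\end{equation}
and gradient descent (GD) with step size $\eta>0$ is the iteration
\begin{equation}
\label{eq:gd}
w_{t+1}=T_\eta(w_t),\qquad T_\eta(w)\coloneqq w-\eta\nabla\loss(w).
\end{equation}
The classical convergence guarantee requires $\eta<2/L$, where $L$ bounds the Hessian globally.

When the data is linearly separable, this restriction can be dropped. The loss tends to zero for every $\eta$ \citep{wu2023}, and large step sizes make it do so faster \citep{wu2024}. When the data is not separable, the minimizer $w^*$ is finite, and it is unstable once $\eta>2/\lambda$, where $\lambda=\lambda_{\max}(\nabla^2\loss(w^*))$. \citet{meng2024} raised two questions about this setting: whether GD converges globally below $2/\lambda$, and what it does above $2/\lambda$. They answered the first negatively by constructing datasets with stable cycles. For the second, they computed bifurcation diagrams on real and synthetic data, which show repeated period doubling followed by chaos.

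These diagrams suggest that chaos is the normal behaviour of large-step GD on non-separable data, just as convergence is on separable data. A proof cannot rely on designing the dataset. Nor can it rely on the theory of interval maps, since a general dataset admits no reduction to one dimension, and in higher dimensions a cycle of period three does not imply chaos.

In this paper, we prove that chaos and period doubling occur for almost every non-separable dataset. We introduce a number $\Delta\ge0$ that measures the asymmetry of the loss at large scales, and show that GD is chaotic for every $\eta\ge45/\Delta^2$ (Theorem~\ref{thm:chaos}). This number is positive for almost every non-separable dataset. For a continuous feature distribution, it is positive exactly when $w^*\neq0$, while $w^*=0$ rules out chaos at every step size (Theorem~\ref{thm:dichotomy}).

We then turn to typical initializations. For almost every non-separable dataset and every $p$, all cycles of period at most $p$ are repelling once $\eta$ is large (Theorem~\ref{thm:repel}). Finally, we show that this forces infinitely many period doublings (Theorem~\ref{thm:cascade}). Table~\ref{tab:summary} collects the results.

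\begin{table}[h]
\centering
\caption{Dynamics at large step sizes, in any dimension. The last three rows are non-separable.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Data & Dynamics & Reference\\
\midrule
Separable & Loss tends to $0$ & \citet{wu2023}\\
$w^*=0$ & Limit points have period $\le2$ & Theorem~\ref{thm:dichotomy}\\
$w^*\ne0$, continuous distribution & Chaos & Theorems~\ref{thm:chaos} and~\ref{thm:dichotomy}\\
Almost every finite dataset & Chaos, no short stable cycles, cascades & Theorems~\ref{thm:chaos}--\ref{thm:cascade}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

Most of the theory of large step sizes for logistic regression assumes separability. In that setting, recent work has sharpened the bounds on how long the initial oscillations last \citep{crawshaw2026,gong2026,wen2026}, and \citet{tyurin2025} observed that GD becomes a batch perceptron as $\eta\to\infty$. We use the same limit. For non-separable data, \citet{meng2025} showed that stable cycles below $2/\lambda$ survive normalization of the examples, and that they are absent from the population objective when the features are uniform on the sphere. Those results do not describe step sizes above $2/\lambda$.

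The closest results on chaos come from game theory. \citet{palaiopanos2017} found Li--Yorke chaos for multiplicative weights in a congestion game. \citet{chotibut2020} studied a family of interval maps conjugate to $w\mapsto w-\eta(\sigma(w)-b)$, where $\sigma$ is the sigmoid function. This is GD on a one-dimensional dataset with $x_i=\pm1$, which is the toy dataset of \citet{meng2024}. They proved that large $\eta$ gives an attracting $2$-cycle if $b=1/2$ and chaos otherwise, and they extended the result on chaos to other routing games. Our Theorems~\ref{thm:chaos} and~\ref{thm:dichotomy} establish such a dichotomy for general data in any dimension. For rational $b$ and large $\eta$, \citet{bielawski2024} proved that almost every trajectory converges to a cycle whose period is the denominator of $b$. Theorem~\ref{thm:repel} shows that this behaviour is exceptional among datasets.

In optimization, chaos has been proved for multiscale objectives \citep{kong2020} and for quadratic regression models that reduce to a cubic map \citep{chen2024}. Work on the Edge of Stability \citep{cohen2021} has led to descriptions of the first period doubling for general losses \citep{litman2026,gan2026}, but these do not determine whether further doublings follow.

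We borrow two ideas from dynamical systems. The first is that a trajectory which leaves a repelling fixed point and later lands on it produces chaos \citep{marotto1978}. We find such a trajectory in the geometry of the data, and use the mountain pass theorem in place of Marotto's nondegeneracy condition. The second is that a fixed point index can force a period-doubling cascade \citep{yorke1983,franks1985,sander2010}. This requires knowing the number of unstable directions of the cycles, which is usually the hard hypothesis to verify. Theorem~\ref{thm:repel} supplies it.

\section{Technical setup}
\label{sec:setup}

Write $a=yx$ for a signed example, and treat it as a random vector with $\E\norm a<\infty$. A finite dataset corresponds to the uniform distribution on $a_i=y_ix_i$. With $\ell(z)=\log(1+e^z)$, define
\[
\loss(w)=\E\,\ell(-a\tr w),\qquad h(w)=\E\max\{0,-a\tr w\},\qquad \mu=\E a .
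\]
The function $h$ is the perceptron loss, and $h\le\loss\le h+\log2$. We call the data \emph{non-separable} if
\[
\rho\coloneqq\min_{\norm u=1}h(u)>0 .
\]
This is the degree of non-separability of \citet{freund2018}. It is positive exactly when $\loss$ has a unique minimizer $w^*$, and $\loss$ is then strictly convex. Since $\nabla\loss(0)=-\mu/2$, we have $w^*=0$ if and only if $\mu=0$. \emph{Almost every dataset} means that $n$, $d$ and the labels are arbitrary, and $(x_1,\dots,x_n)$ lies outside a Lebesgue-null subset of $\R^{nd}$.

Our first theorem uses only the following properties of $\loss$.

\begin{assmpt}
\label{ass:loss}
The function $\loss:\R^d\to\R$ is convex and differentiable, and $h\le\loss\le h+B$ for a constant $B>0$ and a convex, positively homogeneous function $h$ with $\rho=\min_{\norm u=1}h(u)>0$.
\end{assmpt}

Besides logistic regression, this covers non-separable softmax regression with $K$ classes. There $B=\log K$, and the weights are restricted to the invariant subspace on which the class vectors sum to zero. We define the \emph{asymmetry} of $h$ by
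\begin{equation}
\label{eq:delta}
\Delta\coloneqq\min_{\norm u=\norm v=1}\Bigl\{\bigl(h(u)-\rho\bigr)+\bigl(h(v)-\rho\bigr)+\frac\rho2\norm{u+v}^2\Bigr\}.
\end{equation}
All three terms are nonnegative, so $\Delta=0$ if and only if two opposite unit vectors both minimize $h$ on the sphere. Taking $u=v$ to be a minimizer gives $\Delta\le2\rho$.

We write $T$ for $T_\eta$ when the step size is clear, and \emph{period} always means least period. Every trajectory enters a closed invariant ball $K_\eta$ of radius $O(1+\eta)$ (Lemma~\ref{lem:ball}). Let $N(t,\delta)$ be the largest number of trajectories in $K_\eta$ such that any two are at least $\delta$ apart at some time before $t$. The \emph{topological entropy} of GD is
\[
\lim_{\delta\to0}\,\limsup_{t\to\infty}\frac1t\log N(t,\delta).
\]
We call GD \emph{chaotic} if its entropy is positive. This implies chaos in the sense of Li and Yorke (Fact~\ref{fact:entropy}).

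\section{Chaos at large step sizes}
\label{sec:chaos}

Once the step size passes a threshold set by $\Delta$, a suitable initialization makes GD spike at any prescribed set of non-consecutive times.

\begin{thm}
\label{thm:chaos}
Suppose that Assumption~\ref{ass:loss} holds, $\Delta>0$, and $\eta\ge64B/\Delta^2$. For every set $S\subset\{0,1,2,\dots\}$ containing no two consecutive integers, there is a GD trajectory with
\[
\norm{w_t}\ge\frac{\eta\rho}{2}\quad\text{for all }t\in S,
\qquad
\norm{w_t}\le\frac{6B}{\Delta}\quad\text{for all }t\notin S .
\]
The topological entropy of GD is at least $\log\frac{1+\sqrt5}{2}$.
\end{thm}

Along this trajectory the loss is at least $\eta\rho^2/2$ at the times in $S$, and is bounded independently of $\eta$ at all other times.

\begin{sproof}
The gradients of $\loss$ fill the interior of a convex body $Z$ whose support function is $h$. If $\nu$ minimizes $h$ on the sphere, then $\rho\nu$ is a point of $\partial Z$ closest to the origin, and $\nu$ is an outer normal there. On the scale of $\eta$, the gradient at $\eta\rho\nu$ can therefore equal $\rho\nu$, in which case GD returns to the origin in one step. Asymmetry places $-\rho\nu$ in the interior of $Z$. It is thus the gradient at a point independent of $\eta$, and from that point GD jumps to about $\eta\rho\nu$. A trajectory near the origin has two options: stay, or make this two-step excursion.

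To turn this into a proof, note that the preimages of $w'$ are the critical points of $\eta\loss(w)-\frac12\norm{w-w'}^2$. A local minimum gives a preimage near the origin, and a mountain pass gives one at distance about $\eta\rho$. The pass need not be unique or nondegenerate, because its critical value already locates it well enough. The full proof is in Appendix~\ref{app:chaos}.
\end{sproof}

From here on, $\loss$ is the logistic objective. The next result says when the asymmetry is positive, and shows that some asymmetry is necessary.

\begin{thm}
\label{thm:dichotomy}
Suppose the data is non-separable.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $w^*=0$, then for every $\eta>0$, every limit point $w$ of every GD trajectory satisfies $T(w)=-w$ and $T^2(w)=w$. The topological entropy is zero.
\item Let $w^*\ne0$. Suppose that either the features give zero probability to every hyperplane through the origin, or the dataset is finite and $\mu$ is not in the span of any $d-1$ examples. Then $\Delta>0$, and GD is chaotic for every $\eta\ge45/\Delta^2$.
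\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:dichotomy}. The first condition in (b) holds when the features have a density, with or without an added intercept, and when they have a density on the sphere with $d\ge2$. It places no restriction on the labels. For these distributions, and for all finite datasets in one dimension, the two cases are exhaustive. The second condition holds for almost every dataset with $n>d$, and non-separability forces $n>d$.

On a finite dataset, cycles of all periods also coexist (Appendix~\ref{app:periods}).

\begin{prop}
\label{prop:periods}
For a finite non-separable dataset with $\Delta>0$, there is $\bar\eta$ such that for every $\eta\ge\bar\eta$, GD has a cycle of every period $m\ge1$.
\end{prop}

\subsection{Sampled data}

The threshold in Theorem~\ref{thm:dichotomy} does not deteriorate with the sample size. Let $h_n$ and $\Delta_n$ be computed from $n$ independent draws from a non-separable distribution with $\Delta>0$. By \eqref{eq:delta}, $|\Delta_n-\Delta|\le4\max_{\norm u=1}|h_n(u)-h(u)|$, which tends to zero by the uniform law of large numbers. Since $64\log2<45$, almost surely for all large $n$, GD on the sample is chaotic for every $\eta\ge45/\Delta^2$.

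The threshold need not grow with the dimension either. If $x\sim\mathcal N(0,I_d)$ and the labels are arbitrary, then $h(u)=(2\pi)^{-1/2}-\mu\tr u/2$ on the sphere, and $\rho=(2\pi)^{-1/2}-\norm\mu/2$. With $s=\norm{u+v}$, the expression in \eqref{eq:delta} is at least $\norm\mu(1-s/2)+\rho s^2/2$. Considering $s\le1$ and $s\ge1$ separately gives $\Delta\ge\frac12\min\{\norm\mu,\rho\}$. Here $2/L=8$. For a fixed nonzero signal strength and noise level, chaos therefore sets in within a dimension-free factor of the classical step size.

\section{Typical initializations}
\label{sec:typical}

The trajectories in Theorem~\ref{thm:chaos} may form a null set. On the toy dataset of \citet{meng2024}, for instance, almost every trajectory settles on a cycle whose period stays fixed as $\eta\to\infty$ \citep{bielawski2024}. We now show that this almost never happens. Call a cycle of period $q$ through $w$ \emph{repelling} if all eigenvalues of the Jacobian $DT^q(w)$ have modulus greater than one.

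\begin{thm}
\label{thm:repel}
For almost every non-separable dataset and every $p\ge1$, there is $\bar\eta_p$ such that the following holds for all $\eta\ge\bar\eta_p$. Every cycle of period at most $p$ is repelling, and for almost every initialization the GD trajectory has more than $p$ limit points.
\end{thm}

\begin{sproof}
Follow a cycle of fixed period as $\eta\to\infty$. At time $t$, let $J_t$ be the set of examples whose margins $a_i\tr w_t$ stay bounded. The Jacobian $I-\eta\nabla^2\loss(w_t)$ expands their span by a factor of order $\eta$. Examples with margins of order $\eta$ have no effect on the Jacobian in the limit. The updates must sum to zero over a period, and for generic data this is only possible if the examples in $\bigcup_tJ_t$ span $\R^d$.

The difficulty is an example with a margin of intermediate size, around $\log\eta$. It can make the Jacobian nearly singular and undo all the expansion. We show that such an example forces a certain rational function of the data to vanish. There are countably many of these functions, and the main step is to prove that none is identically zero (Lemma~\ref{lem:nonzero}). The full proof is in Appendix~\ref{app:repel}.
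\end{sproof}

Typical trajectories are also sensitive to their initialization. In the next statement, the initial distribution may be concentrated in an arbitrarily small ball, and $\kappa\eta$ is a fixed fraction of the diameter of $K_\eta$ for large $\eta$. The proof is in Appendix~\ref{app:sensitive}.

\begin{prop}
\label{prop:sensitive}
For almost every non-separable dataset there is $\kappa>0$ with the following property. If $w_0$ and $w_0'$ are drawn independently from any fixed distribution with a density, then
\[
\lim_{\eta\to\infty}\Pr\Bigl(\sup_t\norm{w_t-w_t'}\ge\kappa\eta\Bigr)=1 .
\]
\end{prop}

\section{Period-doubling cascades}
\label{sec:cascade}

It remains to connect the single fixed point at small step sizes with the many cycles at large ones. Let
\[
X_q\coloneqq\{(\eta,w)\in(0,\infty)\times\R^d:\ T_\eta^q(w)=w\}
\]
be the bifurcation diagram of all cycles, stable or not, whose period divides $q$. It has finitely many connected components, each path-connected (Fact~\ref{fact:ominimal}). In particular, $X_1=(0,\infty)\times\{w^*\}$.

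\begin{thm}
\label{thm:cascade}
For almost every non-separable dataset, the following holds for every $m\ge2$, and also for $m=1$ if $d$ is odd. There is a chain $C_0\subsetneq C_1\subsetneq C_2\subsetneq\cdots$, where $C_k$ is a connected component of $X_{2^km}$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $C_0$ contains points of period $m$ at arbitrarily large step sizes.
\item For every $k\ge0$, with $q=2^km$, some point $(\eta,w)\in C_k$ is a limit of points of $C_{k+1}$ whose periods divide $2q$ but not $q$. At this point, $-1$ is an eigenvalue of $DT_\eta^q(w)$.
\end{enumerate}
\end{thm}

For $m\in\{1,2\}$, the new cycles in (b) have period exactly $2q$. In every dimension there is thus a connected family of cycles of periods $2,4,8,\dots$, in which each generation branches off the earlier ones. In odd dimensions, we can take this family to contain $w^*$.

\begin{sproof}
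We use an index argument in the manner of \citet{franks1985}. If the chain stopped at $C_k=C_{k+1}$, the total fixed point index of $T^{2q}$ on this component would be independent of $\eta$. For small $\eta$ it is $0$ or $1$, since only $w^*$ is periodic. For large $\eta$, Theorem~\ref{thm:repel} gives every point of the component the same index $(-1)^d$, so nothing cancels and the two counts disagree. The full proof is in Appendix~\ref{app:cascade}.
\end{sproof}

\section{Discussion}

Up to a null set of datasets, separability decides how GD on logistic regression behaves at large step sizes. Separable data gives convergence of the loss. Non-separable data gives positive entropy, cycles of all periods, and infinitely many period doublings. Unlike the cycles constructed below $2/\lambda$ by \citet{meng2024,meng2025}, these phenomena need no outliers or skewed features, and they occur on Gaussian samples.

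The results have three limitations. First, chaos is meant in the topological sense. Theorem~\ref{thm:repel} and Proposition~\ref{prop:sensitive} concern typical trajectories, but they do not give a positive Lyapunov exponent, and they allow stable cycles of long period. Second, Theorem~\ref{thm:cascade} does not show that the cycles in the cascade are stable, that its bifurcations are nondegenerate, or that they accumulate at a finite step size. In even dimensions we do not know whether a cascade must start at $w^*$. Third, finite datasets with $w^*\ne0$ and $\Delta=0$ are not classified. They form a null set, and it would be interesting to know whether they are chaotic too.

\begin{thebibliography}{99}
\small

\bibitem[Ambrosetti and Rabinowitz(1973)]{ambrosetti1973}
A.~Ambrosetti and P.~H. Rabinowitz. Dual variational methods in critical point theory and applications. \emph{J. Funct. Anal.}, 14:349--381, 1973.

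\bibitem[Bielawski et~al.(2024)]{bielawski2024}
J.~Bielawski, T.~Chotibut, F.~Falniowski, M.~Misiurewicz, and G.~Piliouras. Interval maps mimicking circle rotations. arXiv:2411.01495, 2024.

\bibitem[Blanchard et~al.(2002)]{blanchard2002}
F.~Blanchard, E.~Glasner, S.~Kolyada, and A.~Maass. On Li--Yorke pairs. \emph{J. Reine Angew. Math.}, 547:51--68, 2002.

\bibitem[Chen et~al.(2024)]{chen2024}
X.~Chen, K.~Balasubramanian, P.~Ghosal, and B.~Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. \emph{TMLR}, 2024.

\bibitem[Chotibut et~al.(2020)]{chotibut2020}
T.~Chotibut, F.~Falniowski, M.~Misiurewicz, and G.~Piliouras. The route to chaos in routing games: When is price of anarchy too optimistic? \emph{NeurIPS}, 2020. arXiv:1906.02486.

\bibitem[Cohen et~al.(2021)]{cohen2021}
J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.

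\bibitem[Crawshaw and Liu(2026)]{crawshaw2026}
M.~Crawshaw and M.~Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. \emph{COLT}, 2026. arXiv:2602.12471.

\bibitem[Deimling(1985)]{deimling1985}
K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem[Franks(1985)]{franks1985}
J.~Franks. Period doubling and the Lefschetz formula. \emph{Trans. Amer. Math. Soc.}, 287:275--283, 1985.

\bibitem[Freund et~al.(2018)]{freund2018}
R.~M. Freund, P.~Grigas, and R.~Mazumder. Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727, 2018.

\bibitem[Gan(2026)]{gan2026}
E.~Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.

\bibitem[Goetz(2000)]{goetz2000}
A.~Goetz. Dynamics of piecewise isometries. \emph{Illinois J. Math.}, 44:465--478, 2000.

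\bibitem[Gong and Li(2026)]{gong2026}
X.~Gong and A.~Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.

\bibitem[Kong and Tao(2020)]{kong2020}
L.~Kong and M.~Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. \emph{NeurIPS}, 2020.

\bibitem[Litman(2026)]{litman2026}
E.~Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

\bibitem[Marotto(1978)]{marotto1978}
F.~R. Marotto. Snap-back repellers imply chaos in $\R^n$. \emph{J. Math. Anal. Appl.}, 63:199--223, 1978.

\bibitem[Meng et~al.(2024)]{meng2024}
S.~Y. Meng, A.~Orvieto, D.~Y. Cao, and C.~De~Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

\bibitem[Meng et~al.(2025)]{meng2025}
S.~Y. Meng, B.~Goujaud, A.~Orvieto, and C.~De~Sa. Gradient descent on logistic regression: Do large step-sizes work with data on the sphere? arXiv:2507.11228 (revised version), 2025.

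\bibitem[Palaiopanos et~al.(2017)]{palaiopanos2017}
G.~Palaiopanos, I.~Panageas, and G.~Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. \emph{NeurIPS}, 2017.

\bibitem[Sander and Yorke(2010)]{sander2010}
E.~Sander and J.~A. Yorke. Connecting period-doubling cascades to chaos. arXiv:1002.3363, 2010.

\bibitem[Tyurin(2025)]{tyurin2025}
A.~Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. \emph{AAAI}, 2025.

\bibitem[van~den Dries(1998)]{dries1998}
L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Walters(1982)]{walters1982}
P.~Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.

\bibitem[Wen et~al.(2026)]{wen2026}
H.~Wen, K.~Wen, and J.~Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.

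\bibitem[Wilkie(1996)]{wilkie1996}
A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.

\bibitem[Wu et~al.(2023)]{wu2023}
J.~Wu, V.~Braverman, and J.~D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.

\bibitem[Wu et~al.(2024)]{wu2024}
J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.

\bibitem[Yorke and Alligood(1983)]{yorke1983}
J.~A. Yorke and K.~T. Alligood. Cascades of period-doubling bifurcations: A prerequisite for horseshoes. \emph{Bull. Amer. Math. Soc.}, 9:319--322, 1983.

\end{thebibliography}

\appendix

\section{Proofs of chaos}

\subsection{Prescribing the spikes}
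\label{app:chaos}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Rescale by setting $z=w/\eta$, $F(z)=\loss(\eta z)/\eta$ and $\epsilon=B/\eta$. GD becomes the map $G(z)=z-\nabla F(z)$. Assumption~\ref{ass:loss} and Lemma~\ref{lem:ball} give
\begin{equation}
\label{eq:rescaled}
h\le F\le h+\epsilon,\qquad 0\le F(z)-\nabla F(z)\tr z\le\epsilon .
\end{equation}
The step size condition and $\Delta\le2\rho$ give
\begin{equation}
\label{eq:eps}
\epsilon\le\frac{\Delta^2}{64}\le\frac{\Delta\rho}{32}\le\frac{\rho^2}{16}.
\end{equation}
For $\xi\in\R^d$, let
\[
\Psi_\xi(z)=F(z)+\xi\tr z-\tfrac12\norm z^2 .
\]
This function is $C^1$, since a differentiable convex function has a continuous gradient. As $\nabla\Psi_\xi=\xi-G$, its critical points are the preimages of $\xi$. Define the compact sets
\begin{gather*}
D=\{\xi:\ h(u)+\xi\tr u\ge\Delta/4\ \text{ for all unit }u\},\\
U_0=\{z:\norm z\le6\epsilon/\Delta\},\qquad U_1=\{z\in D:\norm z\ge\rho/2\}.
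\end{gather*}
Since $6\epsilon/\Delta<\Delta/8\le\rho/4$, the sets $U_0$ and $U_1$ are disjoint. Since $\rho-\Delta/8\ge\Delta/4$, we also have $U_0\subset D$.

\textbf{Step 1: $G(U_0)\supset U_0\cup U_1$.}
Let $\xi\in D$. On the ball $\norm z\le\Delta/8$,
\[
\Psi_\xi(z)\ge\frac\Delta4\norm z-\frac12\norm z^2\ge\frac{3\Delta}{16}\norm z .
\]
A minimizer $z$ of $\Psi_\xi$ over this ball has $\Psi_\xi(z)\le\Psi_\xi(0)\le\epsilon$, so $\norm z\le16\epsilon/(3\Delta)$. It therefore lies in $U_0$, which is in the interior of the ball. Hence it is a critical point, and $G(z)=\xi$.

\textbf{Step 2: $G(U_1)\supset U_0$.}
Let $\xi\in U_0$, so that $\norm\xi\le\Delta/8$. Let $r$ be the minimum of $h(u)+\xi\tr u$ on the unit sphere, attained at $u_0$. Then $|r-\rho|\le\Delta/8$, and so $r\ge3\rho/4$. By \eqref{eq:rescaled} and \eqref{eq:eps},
\[
\Psi_\xi(0)\le\epsilon<\frac{r^2}2,\qquad
\Psi_\xi(z)\ge\frac{r^2}2\ \text{ if }\norm z=r,\qquad
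\Psi_\xi(su_0)\le sr-\frac{s^2}2+\epsilon\ \text{ if }s\ge0 .
\]
The last bound is at most $r^2/2+\epsilon$ and tends to $-\infty$ as $s\to\infty$. Also, $\norm{\nabla\Psi_\xi(z)}\to\infty$ as $\norm z\to\infty$, because $\nabla F$ is bounded. The mountain pass theorem (Fact~\ref{fact:pass}) gives a point $z$ with
\[
G(z)=\xi,\qquad r^2/2\le\Psi_\xi(z)\le r^2/2+\epsilon .
\]

We claim that $z\in U_1$. Since $z=\nabla F(z)+\xi$,
\[
\Psi_\xi(z)=\tfrac12\norm z^2+F(z)-\nabla F(z)\tr z ,
\]
and \eqref{eq:rescaled} yields $\bigl|\norm z^2-r^2\bigr|\le2\epsilon$. Thus $\norm z^2\ge7\rho^2/16$, so $\norm z\ge\rho/2$. Moreover,
\begin{equation}
\label{eq:radius}
\bigl|\norm z-\rho\bigr|\le\frac{2\epsilon}r+\frac\Delta8\le\frac\Delta{12}+\frac\Delta8=\frac{5\Delta}{24}.
\end{equation}
By \eqref{eq:rescaled} again, $h(z)\le\nabla F(z)\tr z+\epsilon=\norm z^2-\xi\tr z+\epsilon$. The direction $v=z/\norm z$ therefore satisfies
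\[
h(v)\le\norm z+\norm\xi+\frac\epsilon{\norm z}\le\rho+\frac{5\Delta}{24}+\frac\Delta8+\frac\Delta{16}=\rho+\frac{19\Delta}{48}.
\]
Expanding the square in \eqref{eq:delta} shows that for all unit vectors $u$ and $v$,
\begin{equation}
\label{eq:delta2}
h(u)+\rho\,v\tr u\ge\Delta-\bigl(h(v)-\rho\bigr).
\end{equation}
Together with \eqref{eq:radius}, this gives, for every unit $u$,
\[
h(u)+z\tr u\ge\Delta-\frac{19\Delta}{48}-\frac{5\Delta}{24}=\frac{19\Delta}{48}>\frac\Delta4 .
\]
So $z\in D$, which proves the claim.

\textbf{Step 3: itineraries.}
Let $s_t=1$ if $t\in S$ and $s_t=0$ otherwise. By Steps 1 and 2, $G(U_{s_t})\supset U_{s_{t+1}}$ for every $t$. Choosing preimages backwards from time $k$ shows that the compact set
\[
\{z:\ G^t(z)\in U_{s_t}\ \text{ for }0\le t\le k\}
\]
is nonempty. These sets are nested, so they share a point $z_0$, and $w_0=\eta z_0$ has the required trajectory.

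All these trajectories lie in $K_\eta$, since points of $D$ have norm at most the constant $R$ of Lemma~\ref{lem:ball}. Two trajectories whose symbols differ at some time are at least $\eta\rho/4$ apart at that time. The number of binary words of length $t$ with no two consecutive ones is a Fibonacci number, of order $\bigl(\frac{1+\sqrt5}2\bigr)^t$. This gives the entropy bound.
\end{proof}

\subsection{Symmetric and asymmetric data}
\label{app:dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\textbf{(a)} Since $\ell(z)-\ell(-z)=z$, we have $\loss(-w)-\loss(w)=\mu\tr w=0$. So $\loss$ is even and $T$ is odd. Let $V(w)=\norm w^2-\eta\loss(w)$ and $w'=-T(w)$. Then $w'+w=\eta\nabla\loss(w)$, and
\[
V(T(w))-V(w)=V(w')-V(w)=-\eta\bigl[\loss(w')-\loss(w)-\nabla\loss(w)\tr(w'-w)\bigr].
\]
By strict convexity, this is negative unless $T(w)=-w$, in which case it is zero. Trajectories are bounded, so $V(w_t)$ converges. Each limit point $w$ then has $V(T(w))=V(w)$, which gives $T(w)=-w$ and $T^2(w)=w$.

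Similarly, $V\circ T-V$ has integral zero under any invariant probability measure on $K_\eta$. So $T^2$ is the identity almost everywhere for that measure, and the measure has zero entropy. The topological entropy is zero by Fact~\ref{fact:entropy}.

\textbf{(b)} Suppose $\Delta=0$, so that $h(\nu)=h(-\nu)=\rho$ for a unit vector $\nu$. Let $u$ be any vector such that $a\tr u=0$ almost surely on the event $\{a\tr\nu=0\}$. By dominated convergence, $s\mapsto h(\pm\nu+su)$ is differentiable at $0$, with derivative $-\E[a\tr u\,\mathbf 1\{\pm a\tr\nu<0\}]$. On the other hand,
\[
h(\pm\nu+su)\ge\rho\norm{\pm\nu+su},
\]
with equality at $s=0$, so this derivative equals $\pm\rho\,\nu\tr u$. Adding the two identities gives $\mu\tr u=0$.

If hyperplanes through the origin have probability zero, then every $u$ is allowed, and $\mu=0$. If the dataset is finite, we obtain $\mu\in\spn\{a_i:a_i\tr\nu=0\}$, a space spanned by at most $d-1$ examples. Both conclusions contradict the hypothesis. So $\Delta>0$, and Theorem~\ref{thm:chaos} applies with $64B=64\log2<45$.
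\end{proof}

\subsection{Cycles of every period}
\label{app:periods}

\begin{proof}[Proof of Proposition~\ref{prop:periods}]
Put $\theta=1/\eta$. The equation $T(w)=w'$ is
\begin{equation}
\label{eq:inverse}
\theta w-\nabla\loss(w)=\xi,\qquad\text{where }\xi=\theta w'.
\end{equation}
We construct three continuous families of solutions. Let $\nu$ minimize $h$ on the sphere. By \eqref{eq:delta2} with $v=\nu$, the function $\loss(w)+\rho\,\nu\tr w$ is coercive, so $\nabla\loss(\bar w)=-\rho\nu$ for some $\bar w$. The Hessian of $\loss$ is positive definite. The implicit function theorem therefore gives continuous solutions $\psi_1(\theta,\xi)$ near $(0,0)$ and $\psi_2(\theta,\xi)$ near $(0,\rho\nu)$, with $\psi_1(0,0)=w^*$ and $\psi_2(0,\rho\nu)=\bar w$.

For the third family, substitute $w=s\nu/\theta+v$, with $s$ near $\rho$ and $v\in\nu^\perp$. Define $\loss_\nu:\nu^\perp\to\R$ by
\[
\loss_\nu(v)=\frac1n\sum_{i:\,a_i\tr\nu=0}\ell(-a_i\tr v)-\frac1n\sum_{i:\,a_i\tr\nu<0}a_i\tr v .
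\]
As $\theta\downarrow0$, the sigmoids of the examples with $a_i\tr\nu\ne0$ saturate exponentially fast. Since $h(\nu)=\rho$, the left side of \eqref{eq:inverse} converges to
\begin{equation}
\label{eq:facet}
(s-\rho)\nu-\nabla\loss_\nu(v),
\end{equation}
where the gradient is taken within $\nu^\perp$. The convergence is locally uniform, and so is that of the first derivatives in $(s,v)$.

Let $h_\nu\le\loss_\nu$ be obtained from $\loss_\nu$ by replacing $\ell(\cdot)$ with $\max\{0,\cdot\}$. For nonzero $v\in\nu^\perp$ and small $\tau>0$,
\[
\rho+\tau h_\nu(v)=h(\nu+\tau v)\ge\rho\norm{\nu+\tau v}>\rho .
\]
So $h_\nu(v)>0$, and $\loss_\nu$ is coercive. Let $v_0$ be its minimizer. The examples in $\nu^\perp$ span $\nu^\perp$, since otherwise $h_\nu(-v)=-h_\nu(v)$ for some $v\ne0$. Hence $\loss_\nu$ has a positive definite Hessian, and $(\rho,v_0)$ is a nondegenerate zero of \eqref{eq:facet}. The implicit function theorem, with $\theta\ge0$ as a continuous parameter, gives a continuous solution $\psi_3(\theta,\xi)$ of \eqref{eq:inverse} for small $\theta>0$ and small $\xi$. It satisfies $\theta\psi_3(\theta,\xi)\to\rho\nu$ as $(\theta,\xi)\to(0,0)$.

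Let $U$ be a closed ball with $w^*$ and $\bar w$ in its interior. For small $\theta$, the maps
\[
A_1(w)=\psi_1(\theta,\theta w),\qquad A_3(w)=\psi_3(\theta,\theta w),\qquad A_2(w)=\psi_2(\theta,\theta A_3(w))
\]
are continuous on $U$. The maps $A_1$ and $A_2$ send $U$ into $U$, while $A_3(U)$ is disjoint from $U$. By construction, $T\circ A_1=T\circ A_3=\mathrm{id}$ and $T\circ A_2=A_3$. For any $m\ge2$, Brouwer's theorem gives a fixed point $w\in U$ of $A_1^{m-2}\circ A_2$. Then $T^m(w)=w$, and exactly one of $w,T(w),\dots,T^{m-1}(w)$ lies outside $U$. So $w$ has period $m$. The point $w^*$ has period $1$.
\end{proof}

\section{Proofs for typical initializations}

\subsection{Generic datasets}

We first specify the null set of datasets to be excluded. The first two conditions are:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Any $d$ of the vectors $a_1,\dots,a_n$ are linearly independent.
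\item If $W\subset[n]$ has fewer than $d$ elements, and $(k_i)_{i\notin W}$ are nonnegative integers that are not all zero, then $\sum_{i\notin W}k_ia_i\notin\spn\{a_l:l\in W\}$.
\end{enumerate}
Each fails only on a countable union of null sets.

For the third condition, call a $p$-periodic sequence of pairs $(J_t,M_t)$ of disjoint subsets of $[n]$ a \emph{pattern} if, with $W=\bigcup_tJ_t$,
\begin{equation}
\label{eq:pattern}
|W|\ge d,\qquad\Bigl|W\cup\bigcup_tM_t\Bigr|\ge d+1,\qquad|J_0|<d,\qquad M_0\ne\emptyset .
\end{equation}
Assume (G1), and let $\Pi_t$ be the orthogonal projection onto $\{a_l:l\in J_t\}^\perp$. The product $\Pi=\Pi_{p-1}\cdots\Pi_0$ satisfies
\begin{equation}
\label{eq:contract}
\norm\Pi<1 .
\end{equation}
Indeed, a vector whose norm is preserved by $\Pi$ is fixed by every $\Pi_t$. It is then orthogonal to the spanning set $\{a_l:l\in W\}$, so it is zero. For $j\notin J_0$, define
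\[
\zeta_t=\Pi_t\cdots\Pi_0\,a_j,\qquad Q_i=\sum_{t\ge0:\ i\in M_t}a_i\tr\zeta_t,\qquad Q=\sum_{i=1}^nQ_i .
\]
These series converge by \eqref{eq:contract}. Summing them gives
\[
Q_i=\sum_{0\le t<p:\ i\in M_t}a_i\tr\,\Pi_t\cdots\Pi_0(I-\Pi)^{-1}a_j ,
\]
so $Q_i$ and $Q$ are rational functions of the data on the set where (G1) holds. The third condition is:
\begin{enumerate}[label=(G\arabic*),leftmargin=*,start=3]
\item $Q\ne0$ for every $p$, every pattern, and every $j\notin J_0$.
\end{enumerate}
There are countably many patterns, and a nonzero rational function vanishes only on a null set. The next lemma therefore shows that (G3) holds for almost every dataset.

\begin{lem}[Non-vanishing]
\label{lem:nonzero}
For every pattern and every $j\notin J_0$, the function $Q$ is not identically zero.
\end{lem}

\begin{proof}
Multiplying each $a_l$ by a scalar $c_l>0$ leaves the projections unchanged and turns $Q$ into $c_j\sum_ic_iQ_i$. It thus suffices to show that some $Q_i$ is not identically zero. The datasets we use for this need not be non-separable, and need not realize the pattern dynamically.

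\textbf{Case 1: $|W|\ge d+1$, or some $\zeta_t$ is identically zero.}
Fix $i\in M_0$, possibly equal to $j$. Let $\Lambda=\{i,j\}$ if this set meets $W$. Otherwise, let $\Lambda$ consist of $i$, $j$ and one element of $W\setminus J_0$. In both cases, $\Lambda\cap J_0=\emptyset$ and $1\le|\Lambda\cap W|\le2$.

Fix a unit vector $e$, and set $b_l=e$ for $l\in\Lambda$. For $l\notin\Lambda$, choose vectors $b_l\in e^\perp$ such that any $d-1$ or fewer of them are linearly independent. Take a sequence of datasets satisfying (G1) and converging to $(b_l)$. After passing to a subsequence, each $\Pi_t$ converges to an orthogonal projection $\bar\Pi_t$, and $\bar\Pi_tb_l=0$ for $l\in J_t$.

If $|J_t|<d$ and $J_t\cap\Lambda=\emptyset$, the vectors $b_l$ with $l\in J_t$ are independent. They then span the kernel of $\bar\Pi_t$, so $\bar\Pi_te=e$. This applies to $t=0$. If instead $|J_t|\ge d$ or $J_t$ meets $\Lambda$, then $\bar\Pi_te=0$. It follows that each term $a_i\tr\zeta_t$ converges to $0$ or $1$, and the term with $t=0$ converges to $1$.

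We may pass to the limit in $Q_i$ term by term. If some $\zeta_t$ is identically zero, the sum is finite. If $|W|\ge d+1$, then $\{b_l:l\in W\}$ contains $e$ and a basis of $e^\perp$. The argument for \eqref{eq:contract} then gives $\norm{\bar\Pi_{p-1}\cdots\bar\Pi_0}<1$, so the series converges uniformly along the sequence. Hence $Q_i$ tends to a limit that is at least $1$.

\textbf{Case 2: $|W|=d$, and no $\zeta_t$ is identically zero.}
By \eqref{eq:pattern}, there are $\tau\ge0$ and $i\in M_\tau\setminus W$. Consider the open set of datasets such that:
\begin{itemize}[leftmargin=*]
\item the vectors $a_l$, $l\in W$, form a basis with pairwise negative inner products;
\item every other example lies in the interior of the cone $\mathcal K$ generated by this basis, and has a positive inner product with each basis vector.
\end{itemize}
This set is nonempty: take the basis $e_1-\delta\mathbf1,\dots,e_d-\delta\mathbf1$ with $0<\delta<1/d$, and let the other examples equal the all-ones vector $\mathbf1$. Since $\zeta_\tau$ is a nonzero rational function, the set contains a dataset that satisfies (G1) and has $\zeta_\tau\neq0$.

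For this dataset, each $\Pi_t$ maps $\mathcal K$ into itself. To see this, let $A$ be the matrix with columns $a_l$, $l\in J_t$. The Gram matrix $A\tr A$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. For $l\in W\setminus J_t$, the entries of $A\tr a_l$ are negative, and therefore
\[
\Pi_ta_l=a_l-A(A\tr A)^{-1}A\tr a_l\in\mathcal K .
\]
For $l\in J_t$ we have $\Pi_ta_l=0$. Since $a_j\in\mathcal K$, all $\zeta_t$ lie in $\mathcal K$. Thus $a_i\tr\zeta_t\ge0$ for all $t$, with strict inequality at $t=\tau$. Hence $Q_i>0$.
\end{proof}

\subsection{Short cycles are repelling}
\label{app:repel}

\begin{proof}[Proof of Theorem~\ref{thm:repel}]
Let the dataset be non-separable and satisfy (G1)--(G3). Suppose that for some $p$ there is a sequence of step sizes $\eta\to\infty$, each with a cycle $(w_t)$ of period $p$ that is not repelling. By Lemma~\ref{lem:ball}, we may pass to a subsequence along which
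\[
nw_t/\eta\to z_t\qquad\text{and}\qquad\sigma(-a_i\tr w_t)\to\alpha_{t,i}\in[0,1]
\]
for all $t$ and $i$. All limits below are along this subsequence. The GD update gives
\begin{equation}
\label{eq:limit}
z_{t+1}=z_t+\sum_i\alpha_{t,i}a_i .
\end{equation}
Let $J_t=\{i:0<\alpha_{t,i}<1\}$, $M_t=\{i:\alpha_{t,i}=1\}$, and $W=\bigcup_tJ_t$.

\textbf{Step 1: the limit defines patterns.}
For $i\in J_t$ the margin $a_i\tr w_t$ is bounded, so $a_i\tr z_t=0$. If $|J_t|\ge d$, then $w_t$ is bounded by (G1), and $J_t=[n]$. If $|J_t|<d$, then some margin diverges, so $\norm{w_t}\to\infty$. In that case $M_t\ne\emptyset$, because $\min_ia_i\tr w_t\le-\rho\norm{w_t}$.

Summing \eqref{eq:limit} over a period gives $\sum_i\beta_ia_i=0$, where $\beta_i=\sum_{t=0}^{p-1}\alpha_{t,i}$. The coefficient $\beta_i$ is positive exactly on the nonempty set $W\cup\bigcup_tM_t$. By (G1), this set has at least $d+1$ elements. For $i\notin W$ the coefficient $\beta_i$ is an integer, so (G2) forces $|W|\ge d$. Hence \eqref{eq:contract} holds, and any time $t$ with $J_t\ne[n]$ can serve as time $0$ of a pattern.

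\textbf{Step 2: there are no intermediate margins.}
We claim that $a_j\tr z_t\ne0$ whenever $j\notin J_t$. After shifting time, it is enough to treat $t=0$. Applying $\Pi_t$ to \eqref{eq:limit} and using $\Pi_tz_t=z_t$ gives
\[
z_t=\Pi_t\Bigl(z_{t+1}-\sum_{i\in M_t}a_i\Bigr).
\]
Iterating this identity and using \eqref{eq:contract},
\[
z_0=-\sum_{t\ge0}\Pi_0\cdots\Pi_t\sum_{i\in M_t}a_i .
\]
Therefore $a_j\tr z_0=-Q$, which is nonzero by (G3).

\textbf{Step 3: the Jacobians expand.}
By Step 2, for $j\notin J_t$ the margin $|a_j\tr w_t|$ grows linearly in $\eta$, so $\eta\,\sigma'(a_j\tr w_t)\to0$. Hence
\[
DT(w_t)=I-\eta H_t+o(1),\qquad H_t=\frac1n\sum_{i\in J_t}\sigma'(a_i\tr w_t)\,a_ia_i\tr .
\]
The symmetric matrix $H_t$ vanishes on the range of $\Pi_t$. On the orthogonal complement it converges to a positive definite matrix, since $\sigma'(a_i\tr w_t)\to\alpha_{t,i}(1-\alpha_{t,i})>0$ for $i\in J_t$. It follows that $(I-\eta H_t)^{-1}\to\Pi_t$. So $DT(w_t)$ is eventually invertible, and its inverse also tends to $\Pi_t$. By the chain rule,
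\[
\bigl(DT^p(w_0)\bigr)^{-1}\to\Pi_0\cdots\Pi_{p-1}=\Pi\tr .
\]
This limit has norm less than one, so the cycles are eventually repelling, a contradiction. Each period therefore has a threshold beyond which all its cycles are repelling. We let $\bar\eta_p$ be the largest threshold among the periods $1,\dots,p$.

\textbf{Step 4: typical trajectories.}
Fix $\eta\ge\bar\eta_p$. For each $q\le p$, the fixed points of $T^q$ are isolated and form a compact set, so there are finitely many. A bounded trajectory of a continuous map with at most $p$ limit points converges to a cycle of period at most $p$. That cycle is repelling, so the trajectory must land on it in finite time.

The function $\det DT$ is real analytic, and it tends to $1$ along any ray that is orthogonal to none of the $a_i$. So $T$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The initializations that land on one of the finitely many cycles thus form a null set.
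\end{proof}

\subsection{Sensitivity to the initialization}
\label{app:sensitive}

\begin{proof}[Proof of Proposition~\ref{prop:sensitive}]
Assume (G1) and (G2). The hyperplanes $a_i^\perp$ cut $\R^d$ into open convex cells, and $\nabla h$ is constant on each. Different cells have different gradients. Indeed, for $z$ and $z'$ in different cells, $(\nabla h(z)-\nabla h(z'))\tr(z-z')$ is the sum of $|a_i\tr(z-z')|/n$ over the hyperplanes that separate them. Let $3\kappa$ be the smallest distance between the gradients of two cells.

Consider the piecewise translation $\Phi(z)=z-\nabla h(z)$. Outside a countable union of hyperplanes, its orbits are defined for all time. They are bounded, by the computation in Lemma~\ref{lem:ball} with $B=0$. The \emph{itinerary} of an orbit is the sequence of cells it visits. The points with a given itinerary form a convex set, since this set is an intersection of translated cells.

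We show that this set is null, by an argument familiar for piecewise isometries \citep{goetz2000}. Otherwise it contains a ball. The iterates of the ball are translates of it that stay in a bounded region, so two of them overlap. The itinerary is then eventually periodic. The displacement over one period is $\frac1n\sum_ik_ia_i$, where the $k_i$ are nonnegative integers, not all zero by non-separability. Boundedness forces this displacement to vanish, which contradicts (G2) with $W=\emptyset$.

Now let $z_1=-\nabla\loss(w_0)$ and $z_{t+1}=\Phi(z_t)$, and define $z_t'$ in the same way from $w_0'$. Since $\nabla\loss$ is a local diffeomorphism, the independent points $z_1$ and $z_1'$ have densities. Almost surely, both orbits avoid the hyperplanes and their itineraries differ at some time $t$. Then
\[
\norm{(z_{t+1}-z_{t+1}')-(z_t-z_t')}\ge3\kappa ,
\]
so the two orbits are more than $\kappa$ apart at time $t$ or $t+1$. As $\eta\to\infty$, we have $\nabla\loss(\eta z)\to\nabla h(z)$ locally uniformly in each cell. By induction, $w_s/\eta\to z_s$ and $w_s'/\eta\to z_s'$ for every fixed $s\ge1$. Almost surely, the event in the statement therefore holds for all large $\eta$, so its probability tends to one.
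\end{proof}

\section{Proof of the cascade}
\label{app:cascade}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Let the dataset be non-separable and satisfy (G1)--(G3). Condition (G2) with all $k_i=1$ says that $\mu$ is not in the span of any $d-1$ examples. So $\Delta>0$ by Theorem~\ref{thm:dichotomy}, and Proposition~\ref{prop:periods} gives points of period $m$ for all large $\eta$. Since $X_m$ has finitely many components, one of them contains such points at arbitrarily large $\eta$. Call it $C_0$, and let $C_k$ be the component of $X_{2^km}$ that contains it. This proves (a). Fix $k$ and let $q=2^km$.

\textbf{Step 1: $C_{k+1}\neq C_k$.}
Suppose that both equal $C$. Choose $\eta_-<1/L$. Choose $\eta_+>\max\{\eta_-,\bar\eta_q\}$ such that $C_0$ contains a point of period $m$ at step size $\eta_+$. By Lemma~\ref{lem:ball} and Fact~\ref{fact:ominimal}, the parts of $C$ and of $X_{2q}\setminus C$ over $[\eta_-,\eta_+]$ are disjoint compact sets. Apply Fact~\ref{fact:degree} to the map $w-T_\eta^{2q}(w)$ on a small neighbourhood of the first set. The degrees at $\eta_-$ and $\eta_+$ must agree.

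At $\eta_-$, GD converges globally, so $w^*$ is the only periodic point. The eigenvalues of $DT^{2q}(w^*)$ lie in $(0,1)$. The degree is therefore $1$ if $C$ contains the connected set $X_1$, and $0$ otherwise.

At $\eta_+$, every point $w$ of the slice of $C$ is fixed by $T^q$, because $C=C_k$. By Theorem~\ref{thm:repel}, all eigenvalues of $A=DT^q(w)$ have modulus greater than one. So $\det(sI-A^2)\ne0$ for $s\in[0,1]$, and
\[
\operatorname{sign}\det\bigl(I-DT^{2q}(w)\bigr)=\operatorname{sign}\det(I-A^2)=\operatorname{sign}\det(-A^2)=(-1)^d .
\]
The slice thus consists of a finite number $N\ge1$ of nondegenerate zeros, and the degree is $(-1)^dN$.

The two degrees can agree only if $d$ is even, $N=1$, and $C\supset X_1$. The slice at $\eta_+$ is then $\{w^*\}$, which forces $m=1$. But $m=1$ is only allowed for odd $d$, so we have a contradiction.

\textbf{Step 2: the branching point.}
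The set $C_k$ is a nonempty, proper, closed subset of the connected set $C_{k+1}$. So some $(\eta,w)\in C_k$ is the limit of points $(\eta_l,w_l)\in C_{k+1}\setminus C_k$. Since $C_k$ is open in $X_q$, these points lie outside $X_q$ for large $l$. Their periods then divide $2q$ but not $q$.

Let $u_l=T_{\eta_l}^q(w_l)-w_l$. Then $u_l\neq0$, $u_l\to0$, and
\[
T_{\eta_l}^q(w_l+u_l)-T_{\eta_l}^q(w_l)=-u_l .
\]
Divide by $\norm{u_l}$ and pass to a subsequence on which $u_l/\norm{u_l}$ converges to a unit vector $u$. This gives $DT_\eta^q(w)u=-u$, which proves (b).
\end{proof}

\section{Miscellaneous results}

\subsection{Boundedness of the iterates}

\begin{lem}[Absorbing ball]
\label{lem:ball}
Suppose Assumption~\ref{ass:loss} holds, and let $R=\max_{\norm u=1}h(u)$. For all $w$,
\[
\norm{\nabla\loss(w)}\le R,\qquad0\le\loss(w)-\nabla\loss(w)\tr w\le B .
\]
Let $K_\eta$ be the closed ball about the origin of radius $(B+\eta R^2)/\rho+\eta R$. Then $T_\eta(K_\eta)\subset K_\eta$, and every trajectory enters $K_\eta$. In particular, $K_\eta$ contains every cycle.
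\end{lem}

\begin{proof}
By convexity, $\loss(w)+s\nabla\loss(w)\tr u\le\loss(w+su)\le h(w)+sh(u)+B$ for $s>0$. Letting $s\to\infty$ gives $\nabla\loss(w)\tr u\le h(u)$ for all $u$. This yields $\norm{\nabla\loss(w)}\le R$ and $\nabla\loss(w)\tr w\le\loss(w)$. Convexity also gives $\nabla\loss(w)\tr w\ge\loss(w)-\loss(0)\ge\loss(w)-B$. Consequently,
\[
\norm{T(w)}^2\le\norm w^2-2\eta(\rho\norm w-B)+\eta^2R^2 .
\]
If $\norm w\ge(B+\eta R^2)/\rho$, the squared norm drops by at least $\eta^2R^2$. Otherwise $T(w)\in K_\eta$, because a step has length at most $\eta R$.
\end{proof}

\subsection{Results from analysis and dynamical systems}

\begin{fact}[Mountain pass theorem; \citealp{ambrosetti1973}]
\label{fact:pass}
Let $\Psi:\R^d\to\R$ be $C^1$, with $\norm{\nabla\Psi(z)}\to\infty$ as $\norm z\to\infty$. Suppose that $\norm{z_1}>r>0$ and $\max\{\Psi(0),\Psi(z_1)\}<b\le\min_{\norm z=r}\Psi(z)$. Then $\Psi$ has a critical point whose value lies between $b$ and $\max_{s\in[0,1]}\Psi(sz_1)$.
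\end{fact}

\begin{fact}[Entropy; \citealp{walters1982,blanchard2002}]
\label{fact:entropy}
Let $T$ be a continuous map from a compact metric space to itself. Its topological entropy is the supremum of the entropies of its invariant probability measures. If the entropy is positive, then $T$ is Li--Yorke chaotic: there is an uncountable set in which any two distinct points satisfy $\liminf_t\operatorname{dist}(T^tw,T^tw')=0$ and $\limsup_t\operatorname{dist}(T^tw,T^tw')>0$.
\end{fact}

\begin{fact}[O-minimality; \citealp{wilkie1996,dries1998}]
\label{fact:ominimal}
A subset of a Euclidean space defined by finitely many equations and inequalities built from real constants, arithmetic operations and the exponential function has finitely many connected components. Each is path-connected, and is both open and closed in the set.
\end{fact}

\begin{fact}[Homotopy invariance of the degree; \citealp{deimling1985}]
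\label{fact:degree}
Let $O$ be a bounded, relatively open subset of $[\eta_-,\eta_+]\times\R^d$. Let $g:\overline O\to\R^d$ be continuous, with no zeros on the relative boundary of $O$. Then the Brouwer degree of $g(\eta,\cdot)$ at $0$ on the slice $\{w:(\eta,w)\in O\}$ does not depend on $\eta$. If $g(\eta,\cdot)$ is $C^1$ and its zeros are nondegenerate, the degree is the sum of the signs of its Jacobian determinants at these zeros.
\end{fact}

\end{document}
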